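# The Complexity of Incentive Learning under Gradient Dominance: A Threshold at Three Uncontrolled Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model can be trained through a game in which a questioner proposes practice problems, a solver learns from them, and a designer adjusts the rewards. The existing equilibrium guarantee for this general-sum game combines gradient dominance with a weak Minty condition. We determine what gradient dominance gives on its own. The answer depends on the solver's condition number $\kappa$ and on the number $k$ of directions in the questioner's reward that the incentive model cannot adjust. If $k\le2$, a first-order method finds an incentive and an $\varepsilon$-Nash equilibrium with $\mathrm{poly}(\kappa)/\varepsilon$ queries, for any number of questions and solver parameters. If $k\ge3$, the query complexity for small $\varepsilon$ lies between $\varepsilon^{-\Omega(k\kappa/\log\kappa)}$ and $\varepsilon^{-O(k\kappa)}$. The lower bound holds for randomized algorithms that know the solver's objective and have exact best responses. For a concave solver, $(\kappa/\varepsilon)^{O(k)}$ queries suffice, so gradient dominance is exponentially weaker than strong concavity. With fixed incentives, the threshold falls between three questions and four.

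## 1 Introduction

In self-play post-training, one model writes problems and another learns to solve them (Zhao et al., 2025; Huang et al., 2026). Anonymous (2027) formulates the choice of their rewards as a bilevel problem. The lower level (LL) is a general-sum questioner–solver game, and the upper level (UL) selects incentives by the performance of the equilibrium solver. Their method, BiGAP, reaches an $\varepsilon$-Nash equilibrium in $O(1/\varepsilon)$ exact-oracle iterations under two main hypotheses: playerwise gradient dominance and a weak Minty condition.

These hypotheses differ in kind. Gradient dominance, also called the Polyak–Łojasiewicz (PL) condition, says that each player can be trained against a frozen opponent. The weak Minty condition restricts the joint dynamics, and it cannot be checked one player at a time. This raises a basic question. *If each player can be trained efficiently on its own, can the two be brought to equilibrium efficiently, and how much control over the rewards does that take?*

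**From optimization to equilibrium.** Earlier results suggest that gradient dominance can replace strong concavity at polynomial cost. This is true in single-player optimization (Karimi et al., 2016; Yue et al., 2023) and in zero-sum games (Nouiehed et al., 2019; Yang et al., 2020). General-sum games are hard when the players interact through many dimensions (Hirsch et al., 1989). But if a strongly concave solver interacts with its opponent through a fixed number of dimensions, a grid search finds an equilibrium with polynomially many queries. We show that the corresponding statement under gradient dominance is true in two dimensions and false in three.

**The role of nonunique best responses.** A gradient-dominated solver may have a continuum of best responses, and the questioner may react differently to each. Gradient ascent can follow a best response along a curve of curricula while moving only a short distance. Following best responses over a higher-dimensional family of curricula may require an enormous surface. Our algorithm uses only curves. Our lower bound forces every algorithm to search such a surface.

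Our results are the following.

- **An efficient method for two uncontrolled directions.** If the incentive model misses at most two directions of the questioner's reward, a winding-number search attains the $O(1/\varepsilon)$ rate. It needs no Minty condition and no best-response oracle.
- **A nearly tight exponent beyond the threshold.** For every linear incentive model that misses $k\ge3$ directions, the complexity is $\varepsilon^{-\widetilde\Theta(k\kappa)}$. The condition number enters the exponent of the rate.
- **An exponential separation from concavity.** With four questions and inverse-polynomial accuracy, gradient-dominated games require $2^{\Omega(\kappa)}$ queries. Concave games with the same constants require $\mathrm{poly}(\kappa)$.

Appendix A discusses earlier work and credits the ideas we borrow.

## 2 Incentive Design over a Gradient-Dominated Game

### 2.1 Lower Level: The Questioner–Solver Game

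Let $\mathcal I$ be a finite set of prompt–question pairs $i=(s,q)$, and fix a prompt distribution. We identify a questioner policy with the induced law $p$ on $\mathcal I$. The reference law $p^{\rm ref}$ has full support. Let $\mathcal T\subset\mathbb R^{\mathcal I}$ consist of the vectors whose entries sum to zero within each prompt. For $\theta\in\mathcal T$, let $p(\theta)$ be the policy with
$$p(\theta)(q\mid s)\propto p^{\rm ref}(q\mid s)\,e^{\theta_{s,q}}.$$

The solver has parameters $\psi\in\mathbb R^d$. On pair $i$, its regularized expected reward is $V_i(\psi)$. The questioner's expected reward is $U_i(\psi)$, in units of its KL coefficient. Per-prompt constants do not affect the questioner's choices, so we take $U(\psi)\in\mathcal T$. Given an incentive $x\in\mathcal T$, the players maximize
$$J_Q=\langle p,U(\psi)+x\rangle-\mathrm{KL}(p\,\|\,p^{\rm ref}),\qquad J_S=V_p(\psi)\triangleq\sum_ip_iV_i(\psi).$$
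The questioner's best response is $p(U(\psi)+x)$. The Nikaido–Isoda gap, which sums the players' possible unilateral gains, is therefore
$$\delta(x,p,\psi)=\mathrm{KL}\big(p\,\|\,p(U(\psi)+x)\big)+\max V_p-V_p(\psi).\tag{1}$$
Norms are Euclidean unless indicated otherwise.

**Assumption 2.1.** There are $\kappa\ge2$, $G\ge1$ and $B>0$ such that:

1. Each $\nabla V_i$ is $1$-Lipschitz.
2. For all $p$ and $\psi$, $\ \max V_p-V_p(\psi)\le\frac\kappa2\|\nabla V_p(\psi)\|^2$.
3. The map $U$ is $G$-Lipschitz and $\|U\|\le B$.
4. For all $i,i'$ and $\psi$, $\ \|\nabla V_i(\psi)-\nabla V_{i'}(\psi)\|\le G$ and $\|\nabla V_i(0)\|\le G$.

Item 1 is a normalization that makes $\kappa$ the condition number.

This model keeps the form of the objectives in Anonymous (2027), but it differs from their tabular analysis in two ways. First, we impose gradient dominance globally and allow $V_i$ to be unbounded below. Second, we do not assume that the solver can realize a separate optimal policy for every question. Under that assumption, a solver whose reward ignores the prompt has the same best response to every curriculum.

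### 2.2 Upper Level: The Incentive Model

An *incentive model* is a linear subspace $\mathcal X\subseteq\mathcal T$ of questioner bonuses. For a target loss $f$, the bilevel problem is
$$\min_{x,p,\psi}f(\psi)\quad\text{s.t.}\quad x\in\mathcal X,\quad\|x\|\le B,\quad\delta(x,p,\psi)=0.\tag{2}$$
An *$\varepsilon$-equilibrium* is a triple with $x\in\mathcal X$, $\|x\|\le B$ and $\delta\le\varepsilon$, where $\varepsilon\le1/2$. Any method for (2) must find one, whatever $f$ is. This is also the guarantee in Corollary 4.2 of Anonymous (2027).

The *deficiency* of the incentive model is
$$k\triangleq\dim\mathcal T-\dim\mathcal X.$$
Fixed incentives correspond to $\mathcal X=\{0\}$. With one prompt, they give $k=|\mathcal I|-1$.

A *query* at $\psi$ returns $U(\psi)$, all $V_i(\psi)$, and their derivatives. Below, $c$ and $C$ denote positive absolute constants. The constants $c_*$ and $C_*$ may also depend on $(\mathcal I,p^{\rm ref},\mathcal X,B)$. All four may change between occurrences.

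## 3 Incentive Learning by Tracking and Bisection

### 3.1 Eliminating the Controlled Directions

Let $\mathcal Y$ be the orthogonal complement of $\mathcal X$ in $\mathcal T$, identified isometrically with $\mathbb R^k$. Let $\Pi$ be the orthogonal projection onto $\mathcal Y$, and put $\bar U=\Pi U$. Then $\bar U$ takes values in $[-B,B]^k$.

For $\theta\in\mathcal Y$, write $V_\theta=V_{p(\theta)}$ and define the ascent step $\mathsf A_\theta(\psi)=\psi+\nabla V_\theta(\psi)$. It suffices to find $(\theta,\psi)$ with
$$\|\bar U(\psi)-\theta\|\le\sqrt\varepsilon,\qquad\max V_\theta-V_\theta(\psi)\le\varepsilon/2.\tag{3}$$
Indeed, $x=\bar U(\psi)-U(\psi)$ belongs to $\mathcal X$ and has norm at most $B$. Lemma B.1 then gives $\delta(x,p(\theta),\psi)\le\varepsilon$.

### 3.2 Tracking the Solver and Counting Turns

Suppose that $k=2$. Smaller $k$ is handled by adding dummy coordinates, on which $\bar U$ vanishes and $V_\theta$ does not depend.

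A *sweep* moves $\theta$ along a vertical line of the square and keeps the solver near a best response. It records the displacements $P_j=\bar U(\psi_j)-\theta_j$. The polygon through these points starts in the closed upper half-plane and ends in the closed lower half-plane.

If the polygon avoids the origin, follow its argument continuously from an initial value in $[0,\pi]$. The final value lies in $[\pi,2\pi]+2\pi w$ for a unique integer $w$, which we call the *index* of the sweep.

> **Algorithm 1: Tracking and bisection**
>
> **Parameters.** Set $g_\star=\sqrt\varepsilon/(48G\kappa^{3/2})$, $N=\lceil2BG/g_\star\rceil$, $T=\lceil\kappa\log(4\kappa)\rceil$ and $T_0=T\lceil\log_2(G/g_\star)\rceil$.
>
> **Sweep$(\alpha)$.**
> 1. Set $\theta_j=(\alpha,-B+2Bj/N)$ for $0\le j\le N$.
> 2. Compute $\psi_0=\mathsf A_{\theta_0}^{T_0}(0)$ and $\psi_j=\mathsf A_{\theta_j}^T(\psi_{j-1})$.
> 3. If some $\|P_j\|\le\sqrt\varepsilon$, halt the whole algorithm and output $\big(\bar U(\psi_j)-U(\psi_j),\,p(\theta_j),\,\psi_j\big)$. Otherwise return the index.
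>
> **Main loop.** Sweep $\alpha_-=-B$ and $\alpha_+=B$. Then repeatedly sweep their midpoint. The midpoint replaces $\alpha_-$ if its index is negative, and $\alpha_+$ otherwise.

## 4 Complexity Guarantees

### 4.1 Upper Bounds without a Minty Condition

**Theorem 4.1 (Two uncontrolled directions).** *Under Assumption 2.1, if $k\le2$, Algorithm 1 returns an $\varepsilon$-equilibrium after*
$$O\big((1+B)^2G^4\kappa^5\log^2\kappa\,/\,\varepsilon\big)$$
*queries.*

The next result applies to every deficiency. It also shows that (2) is feasible, although the solver's best-response sets need not be convex.

**Theorem 4.2 (Arbitrary deficiency).** *Under Assumption 2.1, an exact equilibrium exists. For $k\ge1$, a deterministic algorithm finds an $\varepsilon$-equilibrium with $C_*(\kappa G/\varepsilon)^{Ck\kappa}$ queries. If every $V_p$ is also concave, then $C_*(\kappa G/\varepsilon)^{Ck}$ queries suffice.*

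### 4.2 A Lower Bound from Three Uncontrolled Directions

Our main result shows that the factor $\kappa$ in the exponent is necessary, up to a logarithm, whenever Theorem 4.1 does not apply.

**Theorem 4.3 (The condition number enters the exponent).** *Fix any $(\mathcal I,p^{\rm ref},\mathcal X,B)$ with $k\ge3$. Let $\kappa\ge C$ and $\varepsilon\le\min\{\kappa^{-8},c_*\}$. There is a family of games satisfying Assumption 2.1, with*
$$G\le C_*\sqrt\kappa,\qquad d\le|\mathcal I|+Ck\,\frac{\kappa}{\log\kappa}\log\frac1\varepsilon,$$
*on which every randomized algorithm that finds an $\varepsilon$-equilibrium with probability at least $2/3$ needs*
$$\varepsilon^{-c\,(k-2)\,\kappa/\log\kappa}$$
*queries in the worst case. All games in the family have the same functions $V_i$. The first two derivatives of $U$ are bounded by $C_*$.*

**Consequences for incentive learning.** The algorithm may be given the $V_i$ in advance, and one query determines the questioner's best response. Exact best-response oracles therefore do not help.

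Theorems 4.1 and 4.3 classify all linear incentive models. A guarantee of the form $K(\kappa,G)\,\varepsilon^{-a}$, for some function $K$ and some exponent $a$ independent of $\kappa$ and $G$, is possible if and only if $k\le2$. In particular, smoothness and gradient dominance cannot by themselves support the rate proved for BiGAP, for any algorithm.

For a concrete case, take one prompt, four questions, fixed incentives and $\varepsilon=\kappa^{-8}$. The lower bound is $2^{\Omega(\kappa)}$ with $d=O(\kappa)$. The complexity becomes polynomial in $\kappa$ if we remove one question or require the solver to be concave.

**Idea of the construction.** The solver's best responses contain curves
$$\vartheta\longmapsto\big(\ell_je^{\mathrm i2^j\vartheta}\big)_{j\le n},\qquad\ell_j\approx e^{-j/(4D)}.$$
At resolution $\ell_n$, such a curve displays $n$ bits of $\vartheta$. A torus of dimension $k-1$ embeds in $\mathcal Y$. It lets the questioner's reward pose a discrete fixed-point problem in $k-1$ of these angles, and that problem is hard once $k-1\ge2$.

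The main difficulty is to make the curve the exact minimizer set of a well-conditioned PL function. Simply penalizing the errors in the doubling relations does not rule out stationary points at which one relation is broken. We add a clock variable that controls the radii of all coordinates. A broken relation makes it profitable to rewind the clock until the break can be repaired. When all relations hold, it is profitable to advance the clock. The resulting condition number is $O(D\log D)$, independently of $n$. Appendix B contains the proofs.

## 5 Conclusion

We determined which linear incentive models allow efficient equilibrium computation for every gradient-dominated solver: exactly those that leave at most two reward directions uncontrolled. Beyond that threshold, the optimal exponent of $1/\varepsilon$ is $k\kappa$, up to a factor $O(\log\kappa)$.

These results concern exact queries and the LL constraint, and the upper bounds do not optimize $f$. We leave open the logarithmic gap and the optimal rate for $k=2$.

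## A Related Work

**Self-improvement and incentive design.** Monette et al. (2025) prove convergence of an entropy-regularized curriculum game with zero-sum scores, and leave general-sum scores open. Guarantees for incentive design over general-sum games typically assume strong stability or monotonicity (Liu et al., 2022; Ho et al., 2026), or a weak Minty condition (Anonymous, 2027). Our upper bounds impose only Lipschitz conditions on the interaction.

**Gradient dominance.** For a single player, replacing strong concavity by the PL condition changes the optimal dependence on the condition number from $\sqrt\kappa$ to $\kappa$ (Yue et al., 2023). Mourrat (2026) shows that gradient descent-ascent can fail under two-sided PL conditions. Chao and Etesami (2026) study the convergence and failure of gradient methods in general-sum PL games. Those failures concern particular dynamics, whereas Theorem 4.3 covers all algorithms.

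**Lower bounds for equilibria.** Exponential query bounds are known for fixed points (Hirsch et al., 1989), min-max problems (Daskalakis et al., 2021; Bernasconi et al., 2026), and performative stability with strongly convex losses (Anagnostides et al., 2026). In these constructions the dimension of the interaction grows. To our knowledge, no superpolynomial bound was known for a PL player facing an opponent of fixed dimension.

**Ideas we borrow.** Bisection by winding numbers is classical for planar fixed points (Hirsch et al., 1989). Our curves are lacunary versions of snowflake embeddings (Assouad, 1983). Gated chains of coordinates appear in Carmon et al. (2020) and Yue et al. (2023). The discrete lower bound is due to Chen and Teng (2007). What we add is the sweep, which avoids computing a Lipschitz selection of best responses, the clocked PL function, and the reduction through a torus.

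## B Theoretical Details and Proofs

### B.1 Upper Bounds

**Lemma B.1.** *For $\theta,\theta'\in\mathcal T$,*
$$\mathrm{KL}(p(\theta)\|p(\theta'))\le\tfrac12\|\theta-\theta'\|^2,\qquad\|\nabla V_{p(\theta)}-\nabla V_{p(\theta')}\|\le G\|\theta-\theta'\|.$$
*Moreover:*

1. *Start ascent on $V_\theta$ at a point with gradient norm $g$. After $t$ steps, the optimality gap is at most $\frac\kappa2e^{-t/\kappa}g^2$ and the gradient norm is at most $\sqrt\kappa\,e^{-t/(2\kappa)}g$. The total distance traveled is at most $3\kappa^{3/2}g$.*
2. *Consider two runs from the same point whose parameters $\theta$ differ by at most $\Delta$ at every step. After $t$ steps they are within $2^tG\Delta$ of each other. If every $V_p$ is concave, they are within $tG\Delta$.*

*Proof.* For each prompt, the KL divergence is a Bregman divergence of the log-partition function. The second derivative of that function along $\theta-\theta'$ is a variance, which is at most $\|\theta-\theta'\|_\infty^2$. This proves the first inequality. Pinsker's inequality gives $\|p(\theta)-p(\theta')\|_1\le\|\theta-\theta'\|$. Since $p(\theta)-p(\theta')$ sums to zero, item 4 of Assumption 2.1 gives the second inequality.

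An ascent step gains at least $\frac12\|\nabla V_\theta\|^2$. Hence the gap contracts by the factor $1-1/\kappa$, and the squared gradient norm is at most twice the gap. Summing the gradient bounds completes part 1.

For part 2, $\mathsf A_\theta(\psi)$ is $G$-Lipschitz in $\theta$ and $2$-Lipschitz in $\psi$. It is nonexpansive in $\psi$ when $V_\theta$ is concave. ∎

**Proof of Theorem 4.1.** Put $\eta=\sqrt\varepsilon$ and $\bar T=T_0+NT$.

By Lemma B.1, $T$ steps halve the gradient norm, and passing from $\theta_{j-1}$ to $\theta_j$ changes the gradient by at most $g_\star$. Induction gives $\|\nabla V_{\theta_j}(\psi_j)\|\le g_\star$. Every recorded pair thus satisfies the second condition in (3), so any output is correct. We also have
$$\|P_j-P_{j-1}\|\le G\cdot6\kappa^{3/2}g_\star+g_\star/G\le\eta/4.$$
If a sweep does not halt, its polygon therefore stays at distance at least $3\eta/4$ from the origin, and its index is defined.

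For $\alpha=-B$, the polygon lies in the closed right half-plane. Its argument stays in $[-\pi/2,\pi/2]$, so its index is $-1$. For $\alpha=B$, its argument stays in $[\pi/2,3\pi/2]$, so its index is $0$. Consequently, until the algorithm halts, the sweeps at $\alpha_-$ and $\alpha_+$ have different indices.

Suppose that $\alpha_+-\alpha_-\le\eta/\big(4(1+2^{\bar T}G^2)\big)$. By Lemma B.1, the two polygons are pointwise within $\eta/4$. The angle between corresponding points is then at most $\arcsin(1/3)$. Both initial arguments lie in $[0,\pi]$, so the continuous arguments differ by at most this amount throughout. The intervals defining different indices are at least $\pi$ apart. The indices are therefore equal, a contradiction.

The algorithm thus halts within $O(\bar T)$ sweeps of $O(\bar T)$ queries each. Finally, $\bar T=O\big((1+B)G^2\kappa^{5/2}\log\kappa/\eta\big)$. ∎

**Proof of Theorem 4.2.** Let $\psi_t(\theta)=\mathsf A_\theta^t(0)$. By Lemma B.1, these continuous maps converge uniformly to a continuous selection $\psi_\infty$ of best responses. Brouwer's theorem gives a fixed point of $\bar U\circ\psi_\infty$ in $[-B,B]^k$. By Section 3.1, this yields an exact equilibrium.

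For $t=\lceil\kappa\log(\kappa G^2/\varepsilon)\rceil$, every $\psi_t(\theta)$ has gap at most $\varepsilon/2$. The map $\bar U\circ\psi_t$ also has a fixed point, and it is $2^tG^2$-Lipschitz. Any grid of the cube with covering radius $\sqrt\varepsilon/(1+2^tG^2)$ therefore contains a solution of (3). Checking all grid points gives the first bound. In the concave case, replace $2^t$ by $t$. ∎

### B.2 A Gradient-Dominated Function That Encodes an Angle

We identify $\mathbb C$ with $\mathbb R^2$. Fix $D\ge8$ and an integer $n\ge4$, and put
$$\Lambda=D\log D,\qquad\ell_j=\big((1-1/D)^j+2^{-j}\big)^{1/4}.$$

**Proposition B.2.** *Let $h^\star(v)\in[0,2]$ and $\omega(v)\in\mathbb C$ be smooth functions of a Euclidean variable $v$. Suppose that their first derivatives are bounded by $\Lambda^{-1/2}$ and their second derivatives by $\Lambda^{-1}$. Suppose also that $|\omega|\le1$, with equality wherever $h^\star<2$. Write*
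$$z=(\sigma,\xi,y_1,\dots,y_n)\in\mathbb R^2\times\mathbb C^n,\qquad\hat y_0=\omega(v)e^{-\mathrm i\xi},\qquad\hat y_j=y_j/\ell_j\quad(j\ge1).$$
*There is a function $W(v,z)\ge0$ such that:*

*(a) $\nabla W$ is $C$-Lipschitz in $(v,z)$.*

*(b) For every $v$, $\ \min_zW=0$ and $W\le C\Lambda\|\nabla_zW\|^2$.*

*(c) If $h^\star(v)=0$ and $\sqrt W\le\ell_n/50$, then some $\vartheta\in\mathbb R$ satisfies $|\hat y_j-e^{\mathrm i2^j\vartheta}|\le1/10$ for all $0\le j\le n$.*

*Proof.* **Step 1: the clock and the radii.** Put $\beta_j=\ell_j^4$ and $\Delta_j=\beta_j-\beta_{j+1}$. Then
$$\beta_j/D\le\Delta_j\le\beta_j/2,\qquad\Delta_j/2\le\Delta_{j+1}\le\Delta_j.$$
Fix smooth nondecreasing functions $\chi$ and $\varphi$. They satisfy $\chi(a)=0$ and $\varphi(a)=1/2$ for $a\le0$, and $\chi(a)=1$ and $\varphi(a)=a$ for $a\ge1$. In particular, $\frac12\max\{1,a\}\le\varphi(a)\le\max\{1,a\}$.

For a clock value $h\in\mathbb R$, write $h_+=\max\{h,0\}$. Set $R_0=1$ and, for $1\le j\le n$,
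$$a_j=\frac{\beta_j-h_+^4}{\Delta_j},\qquad R_j^2=\frac{\Delta_j\,\varphi(a_j)}{\ell_j^2}.$$
For $j\geq1$, the radius $R_j$ is nonincreasing in $h$ and at most $\ell_j$.

Call level $j$ *active* if $a_j>0$ and *mature* if $a_j\ge1$. Maturity means $h_+^4\le\beta_{j+1}$, so every level before an active level is mature. A mature level has
$$R_j^2=\ell_j^2-h_+^4/\ell_j^2.\tag{4}$$

We need three estimates. First, for active $j$ and $0\le i<j$,
$$R_j\le CR_{j-1},\qquad R_i\le C2^{(j-i)/2}R_j.\tag{5}$$
For $j\ge2$, the first bound follows from $\Delta_j\varphi(a_j)\le\beta_{j-1}-h_+^4$ and $\beta_{j-1}\le2\beta_j$. For $i\ge1$, the second follows from $\beta_i-h_+^4\le(2^{j-i+1}+a_j)\Delta_j$. The cases involving $R_0$ follow from $c2^{-j}\le R_j^2\le2$.

Second, put $\lambda_j=h_+/R_j^2$. For active $j$ we have $h_+,R_j\le\ell_j$, and hence
$$\frac{|a_j'|}{\varphi(a_j)}=\frac{4h_+^3}{\ell_j^2R_j^2}\le4\lambda_j,\qquad\frac{|a_j''|}{\varphi(a_j)}=\frac{12h_+^2}{\ell_j^2R_j^2}\le12\lambda_j^2.$$
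Together with (5), this shows that $\log R_j$, $\log R_{j-1}$ and $\chi(a_j)$ have first $h$-derivatives at most $C\lambda_j$ and second $h$-derivatives at most $C\lambda_j^2$ in absolute value.

Third,
$$\max_{j\text{ active}}\frac{h_+^2}{R_j^2}\le2D,\qquad\sum_{j\text{ active}}R_j^2\lambda_j^2=\sum_{j\text{ active}}\frac{h_+^2}{R_j^2}\le C\Lambda.\tag{6}$$
To see this, let $J$ be the last active level. Its term is at most $2\beta_J/\Delta_J\le2D$. For $j=J-i$ with $i\ge1$, the ratio $\varrho=h_+^4/\beta_j$ is at most $e^{-i/D}$. By (4), the term equals $\sqrt\varrho/(1-\varrho)$, which is at most $1/(2\sinh(i/2D))$. These bounds are at most $D$ and sum to $O(D\log D)$.

**Step 2: the function.** Fix a smooth map $\mathrm{sq}:\mathbb C\to\mathbb C$ with $|\mathrm{sq}|\le1$ and $\mathrm{sq}(u)=u^2/|u|^2$ for $|u|\ge1/2$. Fix a smooth cutoff $\zeta$ with values in $[0,1]$ and $|\zeta'|\le1/6$, equal to $1$ on $[0,2]$ and to $0$ on $[10,\infty)$. Define
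$$t=\sigma/\sqrt\Lambda,\qquad h=t+h^\star(v),\qquad y_0=\hat y_0,\qquad u_j=y_j/R_j,$$
$$\rho_j=u_j-\zeta(|u_j|)\,\chi(a_j)\,\mathrm{sq}(u_{j-1}),\qquad X_j=R_j^2|\rho_j|^2,\qquad X=\sum_{j=1}^nX_j,$$
$$Y=256X+4t^2,\qquad S=\sqrt Y-t,\qquad W=S^2.$$
Since $|t|\le\sqrt Y/2$, we have $S\ge\sqrt Y/2$. Choosing $t=0$ and, recursively, $u_j=\chi(a_j)\mathrm{sq}(u_{j-1})$ gives $W=0$.

**Step 3: smoothness.** Write $X_j=|y_j|^2+R_j^2K(u_j,u_{j-1},\chi(a_j))$. The fixed smooth function $K$ vanishes if its last argument is zero or if $|u_j|\ge10$. It is homogeneous of degree zero in $u_{j-1}$ for $|u_{j-1}|\ge1/2$. Thus $K$ remains bounded after any two operations, each of which is a partial derivative or a radial derivative $u\cdot\nabla_u$.

Regard $X$ as a function of $(h,y_0,\dots,y_n)$. Inactive levels contribute only $|y_j|^2$. For an active level, Step 1 gives
$$\|\partial_y^2X_j\|\le C,\quad\|\partial_h\partial_yX_j\|\le CR_j\lambda_j,\quad|\partial_h^2X_j|\le CR_j^2\lambda_j^2,\quad|\partial_hX_j|\le Ch_+.$$
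Each $y_j$ occurs in at most two terms. If $h>0$, an active level satisfies $j\le D\log(2/h^4)$. Using (6), we obtain
$$\|\partial_y^2X\|\le C,\quad\|\partial_h\partial_yX\|\le C\sqrt\Lambda,\quad|\partial_h^2X|\le C\Lambda,\quad|\partial_hX|\le CD,\quad|\partial_{y_0}X|\le C.$$

As a function of $(v,z)$, the clock $h$ has gradient $O(\Lambda^{-1/2})$ and Hessian $O(\Lambda^{-1})$. The first two derivatives of $y_0$ are bounded. Hence $\|\nabla^2Y\|\le C$, and $Y\ge0$ implies $\|\nabla Y\|\le C\sqrt Y$.

The function $t$ is linear and $|t|\le\sqrt Y/2$. It follows that $W=Y-2t\sqrt Y+t^2$ has bounded Hessian on $\{Y>0\}$. Its gradient is $O(\sqrt Y)$ there and is zero on $\{Y=0\}$. This proves (a).

**Step 4: two test directions.** To prove (b), it suffices to show that $\|\nabla_zS\|\ge c/\sqrt\Lambda$ wherever $Y>0$. Write $g_0=\partial_\xi X$ and $g_j=\nabla_{y_j}X$ for $j\ge1$.

Call level $j$ *large* if $|u_j|\ge2$. Rescaling a large $y_j$ leaves $X_{j+1}$ unchanged, so
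$$\langle y_j,g_j\rangle\ge2R_j^2\Big(\tfrac56|u_j|^2-\tfrac76|u_j|\Big)\ge\tfrac12|y_j|^2.$$
Every large level therefore satisfies
$$|g_j|\ge|y_j|/2\ge R_j,\qquad X_j\le9|g_j|^2.\tag{7}$$

Next define the *clock direction* in $z$-space. Put $\dot t=\dot h=1$ and $\dot\xi=0$, and choose the other components as follows.

- If $j$ is inactive or $|u_j|>10$, put $\dot y_j=0$. Then $\dot X_j=0$.
- If $j$ is mature and $|u_j|\le10$, put $\dot u_j=0$. With the previous rule, $\mathrm{sq}(u_i)$ is stationary at every mature level $i$, and so $\dot\rho_j=0$.
- At most one active level is immature, and no active level follows it. If it has $|u_j|\le10$, choose $\dot u_j$ so that $\dot\rho_j=0$. Since $\partial\rho_j/\partial u_j$ is within $1/6$ of the identity, $|\dot u_j|\le C\lambda_j$.

We have $\dot\sigma=\sqrt\Lambda$, and $|\dot y_j|\le CR_j\lambda_j$ at active levels. By (6), this direction has norm at most $C\sqrt\Lambda$. Along it,
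$$\dot X=\sum_{j\text{ active},\ |u_j|\le10}(R_j^2)'\,|\rho_j|^2,\qquad\dot S=\frac{128\dot X+4t}{\sqrt Y}-1.\tag{8}$$
Every term of $\dot X$ is nonpositive. If $h>0$, then (6) also gives $|\dot X|\le CDX/h$. The desired gradient bound holds whenever $|\dot S|\ge1/2$.

**Step 5: gradient dominance.** If $t\le\sqrt Y/8$, then (8) gives $\dot S\le-1/2$. We may therefore assume that $h\ge t>\sqrt Y/8$. There are three cases.

*Case 1: some mature level is large.* By (6) and (7), $|g_j|\ge h/\sqrt{2D}$. Hence $\|\nabla_zS\|\ge128|g_j|/\sqrt Y\ge c/\sqrt D$.

*Case 2: some mature level is not large and has $|\rho_j|\ge1/2$.* Then $64R_j^2\le Y<64h^2$. Since $h\le\ell_j$, equation (4) gives $\ell_j^2\le2h^2$. Therefore $(R_j^2)'=-4h^3/\ell_j^2\le-2h$. Thus $\dot X\le-h/2$ and $\dot S\le-1$.

*Case 3: every mature level has $|u_j|<2$ and $|\rho_j|<1/2$.* We first show that
$$X\le C\sum_{j=0}^n|g_j|^2.\tag{9}$$
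If $j$ is not mature, then $y_j$ occurs only in $X_j$. Either (7) applies or $g_j=2R_j\rho_j$. In both cases $X_j\le9|g_j|^2$.

Suppose that the mature levels are $1,\dots,J$, with $J\ge1$. Then $h^\star<h<2$, so $|u_0|=1$. By induction, $1/2<|u_j|<3/2$ for $j\le J$.

Let $m_j$ be the derivative of $X_j$ under rotation of $y_j$, and set $m_0=m_{n+1}=0$. Inactive levels have $m_j=0$. For $j\le\min\{J+1,n\}$, the term $X_j$ is invariant under
$$(y_{j-1},y_j)\longmapsto(e^{\mathrm i\alpha}y_{j-1},\,e^{2\mathrm i\alpha}y_j).$$
For $0\le i\le J$, the derivative of $X$ under rotation of $y_i$ is therefore $m_i-2m_{i+1}$. Its absolute value is at most $2R_i|g_i|$; for $i=0$, the rotation is performed by changing $\xi$. Solving this recursion and applying (5) gives, for active $j$,
$$\frac{|m_j|}{R_j}\le\sum_{i<j}2^{i-j+1}\frac{R_i}{R_j}|g_i|\le C\sum_{i<j}2^{(i-j)/2}|g_i|.$$
By Young's convolution inequality, $\sum_{j=1}^nm_j^2/R_j^2\le C\sum_j|g_j|^2$.

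For $1\le j\le J$, the next term depends only on the argument of $y_j$. Hence
$$|g_j-2R_j\rho_j|=2|m_{j+1}|/|y_j|.$$
The right side is zero unless $j+1$ is active. In that case (5) bounds it by $C|m_{j+1}|/R_{j+1}$. Summing squares proves (9).

Now let $c_1$ be a small absolute constant. If $X\ge c_1Y/D$, then (9) gives $\|\nabla_zS\|\ge c/\sqrt D$. Otherwise,
$$|\dot X|\le Cc_1Y/h\le Cc_1\sqrt Y,\qquad4t^2\ge(1-256c_1)Y.$$
By (8), $\dot S\ge2\sqrt{1-256c_1}-Cc_1-1\ge1/2$ for sufficiently small $c_1$. This proves (b).

**Step 6: decoding.** Put $\eta=1/50$. Under the hypotheses of (c), $\sqrt Y\le2\eta\ell_n$ and $|h|\le\eta\ell_n$. Thus all levels are mature, $1-\eta\le R_j/\ell_j\le1$, and $|\rho_j|\le\eta$.

By induction, $u_j$ is within $\eta$ of the unit vector $\mathrm{sq}(u_{j-1})$. We can therefore choose arguments $\alpha_j$ of $u_j$ with $|\alpha_j-2\alpha_{j-1}|\le2\eta$. For $\vartheta=2^{-n}\alpha_n$, summing a geometric series gives $|2^j\vartheta-\alpha_j|\le2\eta$. Hence $|\hat y_j-e^{\mathrm i2^j\vartheta}|\le5\eta$. ∎

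### B.3 Proof of Theorem 4.3

Let $\mathcal G=\{-M,\dots,M\}^r$ and consider maps $F:\mathcal G\to\{0,\pm\mathbf e_1,\dots,\pm\mathbf e_r\}$. Such a map is *bounded* if $a+F(a)\in\mathcal G$ for all $a$. It is *direction preserving* if $\|F(a)-F(a')\|_\infty\le1$ whenever $\|a-a'\|_\infty\le1$. A map with both properties has a zero. We use the following published result.

**Theorem B.3 (Chen and Teng, 2007).** *For each $r\ge2$ there is $c_r>0$ such that the following holds for all sufficiently large $M$. A randomized algorithm that finds a zero of every bounded direction-preserving map with probability at least $2/3$ needs at least $c_rM^{r-1}$ evaluations in the worst case.*

A proposed zero can be checked with one evaluation, so the bounded-error and zero-error versions of this statement are equivalent.

Set
$$r=k-1,\qquad D=c\kappa/\log\kappa,\qquad n=\big\lfloor\tfrac D8\log\tfrac1\varepsilon\big\rfloor,\qquad M=2^{n-2},\qquad\gamma=(\ell_n/n)^2.$$
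The hypotheses let us assume that $8\le D\le\kappa$, that $n$ is large, and that $\gamma\le1/10$. Since $\ell_n^2\ge e^{-n/D}\ge\varepsilon^{1/8}$ and $D\le\varepsilon^{-1/8}$,
$$\gamma\ge\varepsilon^{3/8}/\log^2(1/\varepsilon).\tag{10}$$
Thus $\sqrt\varepsilon/\gamma$ and $\sqrt\varepsilon/\ell_n$ are as small as we need once $\varepsilon\le c_*$.

**The torus.** Fix a smooth embedding $\mathrm{Tor}:(\mathbb R/2\pi\mathbb Z)^r\to\mathcal Y\cong\mathbb R^{r+1}$ with image in the ball of radius $B$. One exists by induction: move the previous torus into an open half-space and revolve it about the bounding hyperplane.

Using a tubular neighborhood, choose smooth functions $h^\star:\mathcal Y\to[0,2]$ and $\omega_1,\dots,\omega_r:\mathcal Y\to\mathbb C$, constant outside a compact set, such that:

- $h^\star=0$ on a neighborhood of the torus;
- $|\omega_\mu|\le1$, with equality wherever $h^\star<2$;
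- $\omega_\mu(\mathrm{Tor}(\alpha))=e^{\mathrm i\alpha_\mu}$.

Also choose a smooth compactly supported map $\mathsf b:\mathbb R^{\mathcal I}\to\mathcal Y$ with $\mathsf b(p(\theta))=\Pi\theta$ for all $\theta\in\mathcal T$ with $\|\theta\|\le2B$. It is obtained by cutting off $p\mapsto\Pi\log(p/p^{\rm ref})$ inside the positive orthant.

**The solver.** Its parameters are $\psi=(v,z^1,\dots,z^r)$, where $v\in\mathbb R^{\mathcal I}$ and $z^\mu\in\mathbb R^2\times\mathbb C^n$. This gives the stated bound on $d$. Put $b=\mathsf b(v/E)$ with $E=C_*\sqrt\Lambda$.

If $C_*$ is large enough, then $h^\star(b)$ and $\omega_\mu(b)$, viewed as functions of $v/\sqrt r$, satisfy the hypotheses of Proposition B.2. Let $W_\mu$ be the resulting function of $(v/\sqrt r,z^\mu)$, and put $\mathcal W=\sum_\mu W_\mu$. The factor $1/\sqrt r$ makes $\nabla\mathcal W$ Lipschitz with an absolute constant. Define
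$$V_i(\psi)=-c_0\Big(\tfrac12\|v-E\mathbf e_i\|^2+\mathcal W(\psi)\Big),$$
where the absolute constant $c_0$ makes each gradient $1$-Lipschitz. Since $\min_z\mathcal W=0$ for every $v$,
$$\max V_p-V_p=c_0\Big(\tfrac12\|v-Ep\|^2+\mathcal W\Big).\tag{11}$$

Smoothness and nonnegativity give $\|\nabla_v\mathcal W\|^2\le C\mathcal W$. Consequently,
$$\|v-Ep\|^2\le C\|\nabla_vV_p\|^2+C\mathcal W,\qquad\mathcal W\le C\Lambda\|\nabla_zV_p\|^2.$$
Thus (11) is at most $C\Lambda\|\nabla V_p\|^2$. Taking the constant in $D$ small enough proves item 2 of Assumption 2.1.

Item 4 holds with $G=C_*\sqrt\kappa$. Indeed, differences of gradients have norm $O(E)$, and $\mathcal W(0)\le Cr\sum_j\ell_j^2\le CrD$. None of these functions depends on $F$.

**The decoder.** Let $\Theta$ be the set of multiples of $2^{-n}\pi/16$ in $[-\pi,\pi)$. Fix a smooth function $\mathrm{cut}:\mathbb C\to[0,1]$ that equals $1$ on the disc of radius $0.2$ and is supported in the disc of radius $0.4$. For $\boldsymbol\vartheta\in\Theta^r$, define
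$$\Omega_{\boldsymbol\vartheta}(\psi)=\prod_{\mu=1}^r\prod_{j=0}^n\mathrm{cut}\big(\hat y_j^\mu-e^{\mathrm i2^j\vartheta_\mu}\big).$$

Suppose that the supports of $\Omega_{\boldsymbol\vartheta}$ and $\Omega_{\boldsymbol\vartheta'}$ meet. Then $2^j(\vartheta_\mu-\vartheta'_\mu)$ is at distance less than $\pi/3$ from $2\pi\mathbb Z$ for every $j\le n$. By induction on $j$, the circular distance satisfies
$$\mathrm{dist}(\vartheta_\mu,\vartheta_\mu')<2^{-n}\pi/3.\tag{12}$$
In particular, each $\psi$ lies in at most $6^r$ supports.

Let $\iota:\Theta^r\to\mathcal G$ send each coordinate $\vartheta$ to $\lfloor2^{n+1}\vartheta/\pi\rfloor$, clamped to $[-M,M]$. It sends coordinates $\vartheta\ge1/2$ to $M$ and coordinates $\vartheta\le-1/2$ to $-M$. Given a bounded direction-preserving map $F$, put
$$\widehat F=\frac{\sum_{\boldsymbol\vartheta}\Omega_{\boldsymbol\vartheta}\,F(\iota(\boldsymbol\vartheta))}{\varphi\big(\sum_{\boldsymbol\vartheta}\Omega_{\boldsymbol\vartheta}\big)}.$$
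Then $\|\widehat F\|\le2$, and its first two derivatives are at most $C_*(n/\ell_n)^2=C_*/\gamma$.

**The questioner.** Fix a smooth function $\mathrm{bump}:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Fix a smooth compactly supported function $\mathrm{ang}:\mathbb C\to[-2,2]$ with $\mathrm{ang}(e^{\mathrm i\alpha})=\alpha\,\mathrm{bump}(\alpha)$ for $|\alpha|\le\pi$. Define
$$U(\psi)=\mathrm{Tor}\Big(\big(\xi^\mu+\mathrm{ang}(\hat y_0^\mu)+\gamma\widehat F_\mu\big)_{\mu\le r}\Big).$$
Then $U(\psi)\in\mathcal Y$ and $\|U\|\le B$. Its first two derivatives are at most $C_*$, which proves item 3 of Assumption 2.1. Each query to the game can be answered with at most $6^r$ evaluations of $F$.

**Every approximate equilibrium reveals a zero.** Let $(x,p,\psi)$ be an $\varepsilon$-equilibrium. By (1), (11) and Pinsker's inequality,
$$\mathcal W\le C\varepsilon,\qquad\|v/E-p(U+x)\|\le C\sqrt\varepsilon.$$
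We have $\|U+x\|\le2B$ and $\Pi(U+x)=U$. Hence $\|b-U\|\le C_*\sqrt\varepsilon$, whichever incentive was chosen. In particular, $h^\star(b)=0$.

Let $\alpha_\mu$ be the principal argument of $\hat y_0^\mu=\omega_\mu(b)e^{-\mathrm i\xi^\mu}$. Comparing $\omega_\mu(b)$ with $\omega_\mu(U)$ gives
$$\big|\alpha_\mu\big(1-\mathrm{bump}(\alpha_\mu)\big)-\gamma\widehat F_\mu\big|\le C_*\sqrt\varepsilon<\gamma/r,\qquad|\alpha_\mu|\le2.5.\tag{13}$$
Here we used (10) and $|\mathrm{ang}+\gamma\widehat F_\mu|\le2.2<\pi$.

Apply Proposition B.2(c) to each block, and round the resulting angle to the nearest point of $\Theta$ on the circle. Rounding changes each $e^{\mathrm i2^j\vartheta}$ by at most $\pi/32<0.1$. Thus some $\Omega_{\boldsymbol\vartheta}(\psi)$ equals $1$. It follows that $\widehat F$ is a convex combination of the values of $F$ on
$$\mathcal Z=\{\iota(\boldsymbol\vartheta):\Omega_{\boldsymbol\vartheta}(\psi)>0\}.$$

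For each such $\boldsymbol\vartheta$, the factors with $j=0$ and the bound $|\alpha_\mu|\le2.5$ give $|\vartheta_\mu-\alpha_\mu|<1/2$. The circular distances in (12) are therefore ordinary distances. Consequently, the points of $\mathcal Z$ are pairwise within $\ell_\infty$-distance $1$.

Suppose that $\mathcal Z$ contains no zero of $F$. By direction preservation, $F$ does not take two opposite values on $\mathcal Z$. Hence $\|\widehat F\|_1=1$, and $|\widehat F_\mu|\ge1/r$ for some $\mu$.

If $\widehat F_\mu\ge1/r$, then (13) forces $\alpha_\mu>1$. Every point of $\mathcal Z$ then has $\mu$-th coordinate $M$. Boundedness gives $F_\mu\le0$ on $\mathcal Z$, a contradiction. The case $\widehat F_\mu\le-1/r$ is symmetric. Thus $\mathcal Z$ contains a zero.

**Counting queries.** An algorithm that makes $Q$ queries to the game yields one that finds a zero of $F$ with $6^r(Q+1)$ evaluations. By Theorem B.3,
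$$Q+1\ge c_*\,2^{n(k-2)}\ge c_*\,\varepsilon^{-c(k-2)D}.$$
For $\varepsilon\le c_*$, the prefactor and the additive constant are absorbed by reducing $c$. Substituting $D=c\kappa/\log\kappa$ proves the theorem. ∎
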